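\documentclass[12pt]{article}

\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\EE}{\mathbf E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\vr}{\operatorname{vr}}
\newcommand{\aconv}{\operatorname{absconv}}
\newcommand{\Sm}{\mathsf S}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
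\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Almost optimal volume ratio bounds for convex bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $K,L\subset\R^n$ be convex bodies, $n\geq3$. We prove that their volume
ratio satisfies
$$
  \vr(K,L)\leq C\sqrt n\,(\log\log n)^{18}.
$$
The factor $\sqrt n$ is necessary, while the optimal $M$ and $M^*$
estimates only give $\sqrt{n\log n}$. The proof rests on a structure
theorem. In a suitable position, every symmetric convex body is contained
in a polytope whose Gaussian tails are those of the cross-polytope, up to a
dilation by a power of $\log\log n$, a subspace of small dimension and a
Euclidean error of size $(\log n)^{-4}$. The vertices of this polytope are
found by resampling a sum of independent points of the body conditionally
on its approximate value. We also determine the least possible volume of
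the unit ball of operators between two $n$-dimensional normed spaces, up to
the same power of $\log\log n$.
\end{abstract}

\section{Introduction}

We work in $\R^n$, where $n\geq3$. Convex bodies are compact convex sets
with non-empty interior, and ``symmetric'' always means origin-symmetric.
We write $|K|$ for the volume of $K$ and $B_p^n$ for the unit ball of
$\ell_p^n$. The support function and the polar of a bounded set $A$ are
\[
  h_A(x)=\sup_{a\in A}\ip xa,
  \qquad
  A^\circ=\{x\in\R^n:\ h_A(x)\leq1\}.
\]
If $G$ is a standard Gaussian vector, the Gaussian width of $A$ is
$w(A)=\E h_A(G)$. It is of the order of $\sqrt n\,M^*(A)$, where $M^*$ is
the mean-width.

The volume ratio of two convex bodies measures how much of the first can be
filled by an affine copy of the second:
\[
  \vr(K,L)=\inf\left\{\left(\frac{|K|}{|TL|}\right)^{1/n}:\
  T\text{ invertible and affine},\ TL\subset K\right\}.
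\]
It can be as large as $c\sqrt n$, for instance when $K$ is a cube and $L$ is
a Euclidean ball. A well-known question asks whether this is the worst
possible order. Our main result gives a positive answer up to a power of
$\log\log n$.

\begin{theorem}\label{thm_main}
Let $K$ and $L$ be convex bodies in $\R^n$. Then
\begin{equation*}
  \vr(K,L)\leq C\sqrt n\,(\log\log n)^{18},
\end{equation*}
where $C>0$ is a universal constant.
\end{theorem}

Giannopoulos and Hartzoulaki~\cite{GH} proved that
$\vr(K,L)\lesssim\sqrt n\log n$. They rotate $L$ at random and combine
Chevet's inequality with Pisier's $MM^*$ estimate. The optimal mean-norm
and mean-width bounds of Bizeul and Klartag~\cite{BK}, Bizeul~\cite{Bizeul}
and Paouris and Pathak~\cite{PP} have recently sharpened the input to this
method, and Galicer, Merzbacher and Pinasco~\cite{GMP2} obtained
\[
  \vr(K,L)\lesssim\sqrt{n\log n}.
\]

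A typical rotation cannot do better. As shown in~\cite{Bizeul}, the factor
$\sqrt{\log n}$ in the mean-width estimate is attained by the
cross-polytope in its best position. Accordingly, a Gaussian matrix has
norm of order $\sqrt{\log n}$ from $\ell_1^n$ to $\ell_\infty^n$. In this
example, however, the logarithm is harmless. It comes from a maximum over
only $n^2$ entries, and all of them are bounded with probability
$e^{-Cn^2}$. We show that every pair of bodies behaves almost in the same
way.

There are two ingredients. The first is a choice of position. Let us call a
symmetric convex body $A\subset\R^n$ \emph{regular} if
\begin{equation}\label{eq_regular}
  A\subset B_2^n
  \qquad\text{and}\qquad
  w(A\cap rB_2^n)\leq\sqrt{\log(enr^2)}
  \quad\text{for all }r\geq n^{-1/2}.
\end{equation}
The basic example is $cB_1^n$.

\begin{theorem}[Paouris-Pathak~\cite{PP}]\label{thm_PP}
Every symmetric convex body in $\R^n$ has a regular linear image $A$ with
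$|A|^{1/n}\geq c/n$.
\end{theorem}

This is the bound of~\cite{PP} on the diameter and on the truncated
mean-widths, written for a body of volume radius $c/\sqrt n$.

The second ingredient is new. It says that the numerical
resemblance~\eqref{eq_regular} to the cross-polytope forces a geometric
one. We write $\aconv V$ for the convex hull of $V\cup(-V)\cup\{0\}$.

\begin{theorem}\label{thm_structure}
Let $n\geq n_0$, let $A\subset\R^n$ be regular, and let
$\exp(-(\log n)^{1/8})\leq\eps\leq1/\log n$. Then there exist a finite set
$V\subset B_2^n\setminus\{0\}$ and a subspace $F\subset\R^n$ with
\begin{equation}\label{eq_few}
  \sum_{v\in V}e^{-1/|v|^2}\leq\eps n,
  \qquad
  \dim F\leq\eps n,
\end{equation}
such that
\begin{equation*}
  A\subset C\log^9(1/\eps)\,\aconv V+F+\eps B_2^n.
\end{equation*}
Here $C$ and $n_0$ are universal constants.
\end{theorem}

By~\eqref{eq_few}, the set $V$ has at most $\eps ne^h$ elements of length at
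least $h^{-1/2}$, for every $h$. Conditions of this kind go back to the
volume estimates of Gluskin~\cite{Gluskin} and of Ball and Pajor~\cite{BP}.
The closest earlier result is the convex hull form of Talagrand's
majorizing measure theorem~\cite{Talagrand}. It gives a countable set $V$
with $\sum_v e^{-1/|v|^2}\leq1$ and no error terms, but with a dilation
factor of order $w(A)$, which may be $\sqrt{\log n}$.
Theorem~\ref{thm_structure} trades a larger set $V$ for a much smaller
dilation. Because of the term $\eps B_2^n$, it only describes the long
vectors of $A$. The short ones will be handled by Chevet's inequality.

The difficulty is that $V$ cannot be chosen among the points of $A$. If
$A=c(B_1^n\cap j^{-1}B_\infty^n)$, the extreme points of $A$ are signed sums
of $j$ coordinate vectors, and one has to recover the coordinate vectors
themselves. To this end we add up many independent points of $A$, and draw
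a second sample conditioned to have almost the same sum. In the example,
the second sample regroups the same coordinate vectors in a different way,
so that an old point and a new point overlap in a single coordinate, if at
all. Section~\ref{sec_structure} shows that usable overlaps exist in
general.

Several devices are borrowed. Resampling from a conditional law appears in
the proof of the spread lemma by Mossel, Niles-Weed, Sun and
Zadik~\cite{MNSZ}, and conditioning on a sum is central to the work of
Gowers, Green, Manners and Tao~\cite{GGMT}. We also use Maurey's empirical
method~\cite{Maurey}, and we turn mutual information into description
length with a Poisson process, as Li and El Gamal~\cite{LG} do.

Theorem~\ref{thm_structure} and the Gaussian correlation inequality yield a
small-ball counterpart of Chevet's inequality, from which
Theorem~\ref{thm_main} follows quickly.

\begin{theorem}\label{thm_matrix}
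Let $A_1,A_2\subset\R^n$ be regular, and let $\Gamma$ be an $n\times n$
matrix with independent standard Gaussian entries. Then
\begin{equation*}
  \Prob\left(\sup_{a_1\in A_1,\,a_2\in A_2}\ip{\Gamma a_1}{a_2}
  \leq C(\log\log n)^{18}\right)
  \geq\exp\left(-\frac{Cn^2}{\log^3n}\right).
\end{equation*}
\end{theorem}

Thus we obtain many operators, and not only one of large determinant.

\begin{corollary}\label{cor_operators}
Let $K,L\subset\R^n$ be symmetric convex bodies, and let
$\mathcal B\subset\R^{n\times n}$ be the set of linear maps $T$ with
$TL\subset K$. Then
\begin{equation*}
  |\mathcal B|^{1/n^2}
  \geq\frac{c}{n(\log\log n)^{18}}\left(\frac{|K|}{|L|}\right)^{1/n}.
\end{equation*}
\end{corollary}

\paragraph{Optimality of the estimates.}
Galicer, Merzbacher and Pinasco~\cite{GMP1}, improving on
Khrabrov~\cite{Khrabrov}, showed that for each convex body $K$ there is a
body $L$ with $\vr(K,L)\gtrsim\sqrt n$. Hence, for \emph{every} convex body
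$K$,
\[
  \sqrt n\lesssim\sup_L\vr(K,L)\lesssim\sqrt n\,(\log\log n)^{18}.
\]
Corollary~\ref{cor_operators} is sharp in the same sense. For $L=B_1^n$ one
has $\mathcal B=K^n$ and $|L|^{1/n}\simeq1/n$.

We have not tried to optimize the exponent $18$. Our argument does not
remove the iterated logarithm altogether, and it leaves the following open.
Special cases are proved in~\cite{GMP1}.

\begin{conjecture}
For all convex bodies $K,L\subset\R^n$, one has $\vr(K,L)\leq C\sqrt n$.
\end{conjecture}

Section~\ref{sec_structure} contains the proof of
Theorem~\ref{thm_structure}. Theorems~\ref{thm_matrix} and~\ref{thm_main}
and Corollary~\ref{cor_operators} are deduced in Section~\ref{sec_vr}.
Appendix~\ref{sec_appendix} derives a small-ball estimate
from~\eqref{eq_regular} by standard covering arguments.

\paragraph{Notation.}
The letters $C,c$ stand for positive universal constants, not necessarily
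the same at each occurrence, and $\lesssim$, $\simeq$ denote inequality and
equality up to such constants. The Euclidean norm is $|x|$, the
Hilbert-Schmidt norm is $\norm{\cdot}_{\HS}$, and $\preceq$ is the order on
symmetric matrices. The positive part of a symmetric matrix $\Phi$ is
$\Phi_+$. Shannon entropy and mutual information, in natural logarithms,
are denoted by $H(\cdot)$ and $\mathrm I(\cdot\,;\cdot)$. We refer
to~\cite{AGM} for the classical inequalities of convex geometry, among them
Sudakov's inequality: a set $A$ has an $r$-net of cardinality at most
$\exp(Cw(A)^2/r^2)$.

\section{The structure of regular bodies}\label{sec_structure}

Fix $\eps$ as in Theorem~\ref{thm_structure}, and set
\[
  \lambda=20\log(1/\eps),\qquad D=e^\lambda,\qquad
  p=\lceil20\lambda^2\rceil,\qquad \kappa=e^{-\lambda^4},
\]
\[
  \tau=\lambda^7,\qquad M=\lfloor ne^{-3\tau}\rfloor .
\]
Taking $n_0$ large, we may assume that $M\geq2$ and that $\lambda$ exceeds
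any given universal constant. In the list
\[
  \lambda,\qquad D,\qquad D^p,\qquad 1/\kappa,\qquad e^\tau,
\]
each term then dominates any fixed power of the previous one. We use this
without further mention.

\subsection{A resampling argument}

Let $(\Omega,P)$ be a finite probability space without null points, and put
$\pi=MP$. For a function $f$ on $\Omega$, we write $\E f$ and $\norm f_2$
for its mean and its $L^2$ norm under $P$. Let
$Z=(\omega_1,\dots,\omega_M)$ be an independent sample from $P$, and let
$\Xi$ be a function of $Z$ that is invariant under permutations. Let
$Z'=(\omega_1',\dots,\omega_M')$ be a conditionally independent copy of $Z$
given $\Xi$. Then $Z'$ is also an independent sample from $P$, with the same
value of $\Xi$. The law of $(Z,Z')$ is unchanged if we permute either sample
or swap the two.

Let $\varrho(\omega,\omega')$ be the density of $(\omega_1,\omega_1')$ with
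respect to $P\otimes P$. It is symmetric. With $\psi(s)=s\log s-s+1$, define
\[
  Qf(\omega)=\int\varrho(\omega,\cdot)f\dd\pi
  =\E\Big[\sum_{j}f(\omega_j')\,\Big|\,\omega_1=\omega\Big],
  \qquad
  \iota(\omega)=\int\psi(\varrho(\omega,\cdot))\dd\pi .
\]
A function $\Psi$ on $\Omega$ with positive semidefinite matrix values is
called \emph{light} if $\Tr\Psi\leq e^{\tau/10}$ everywhere and
$\int\Psi\dd\pi\preceq e^{-\tau}\Id$.

\begin{lemma}\label{lem_Q}
The following hold.
\begin{enumerate}[(a)]
\item $\E\iota\leq H(\Xi)/M$.
\item If $f\geq0$ and $\int(e^f-1)\dd\pi\leq1$, then $Qf\leq\iota+1$, and
$\pi(Qf\geq u)\leq e^{2-u}$ for all $u\geq2$.
\item If $f:\Omega\to\R^n$ and $\E f=0$, then $\norm{Qf}_2\leq\norm f_2$ and
\[
  \norm{Qf-f}_2^2\leq\frac1M\,
  \E\Big|\sum_jf(\omega_j')-\sum_jf(\omega_j)\Big|^2 .
\]
\item If $\Psi$ and $\Pi$ are light and the values of $\Pi$ are orthogonal
projections, then
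\[
  \E\Tr(\Pi\,Q\Psi)\leq\E\Tr\Psi+e^{-\tau/4}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\E\iota=M\,\mathrm I(\omega_1;\omega_1')$. Mutual information
is superadditive over independent variables, so
\[
  M^2\,\mathrm I(\omega_1;\omega_1')
  \leq\sum_i\mathrm I(\omega_i;Z')\leq\mathrm I(Z;Z')\leq H(\Xi).
\]

(b) The first claim follows from Young's inequality
$\varrho f\leq\psi(\varrho)+e^f-1$. For the second, suppose that
$U=\{Qf\geq u\}$ is non-empty. Put $Y=\sum_jf(\omega_j')$ and
$g=\#\{i:\omega_i\in U\}/\pi(U)$. Then $\E g=1$,
$\E g^2\leq1+1/\pi(U)$ and $\log\E e^Y\leq\int(e^f-1)\dd\pi\leq1$. By the
entropy inequality and Jensen's inequality,
\[
  u\leq\E(gY)\leq\E(g\log g)+\log\E e^Y
  \leq\log\Big(1+\frac1{\pi(U)}\Big)+1 .
\]
This gives $\pi(U)\leq e^{2-u}$.

(c) If $Y$ is a centered random vector, the vectors $\E[Y|\omega_i]$ are its
projections on mutually orthogonal subspaces of $L^2$. Hence
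$\sum_i\E|\E[Y|\omega_i]|^2\leq\E|Y|^2$. Apply this to
$Y=\sum_jf(\omega_j')$ and to $Y=\sum_jf(\omega_j')-\sum_jf(\omega_j)$.

(d) Write $\Pi_i=\Pi(\omega_i)$, $\Sigma=\sum_i\Pi_i$ and
$\Sigma'=\sum_j\Psi(\omega_j')$. Then
\[
  M\,\E\Tr(\Pi\,Q\Psi)=\E\Tr(\Sigma\Sigma')
  \leq M\,\E\Tr\Psi+\E\Tr\big((\Sigma-\Id)_+\Sigma'\big).
\]
The non-zero eigenvalues of $\Sigma$ are those of the block matrix
$(\Pi_i\Pi_l)_{i,l}$ acting on the direct sum of the ranges. Its diagonal
blocks are identities, so
\[
  \E\norm{(\Sigma-\Id)_+}_{\HS}^2
  \leq\E\sum_{i\neq l}\Tr(\Pi_i\Pi_l)
  \leq\Tr\Big(\int\Pi\dd\pi\Big)^2\leq Me^{-9\tau/10}.
\]
Also
$\E\norm{\Sigma'}_{\HS}^2\leq Me^{\tau/5}+\Tr(\int\Psi\dd\pi)^2
\leq2Me^{\tau/5}$. The Cauchy-Schwarz inequality concludes.
\end{proof}

We now keep only the pairs on which $\varrho$ is very large. Let
$\Omega_0=\{\iota\leq D\}$ and
\[
  \bar k(\omega,\omega')
  =\varrho(\omega,\omega')\,\pi(\omega')\,
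   \one_{\{\varrho(\omega,\omega')\geq e^\tau\}},
  \qquad
  k(\omega,\omega')=\bar k(\omega,\omega')\,
  \one_{\Omega_0}(\omega)\one_{\Omega_0}(\omega').
\]
These matrices act on functions in the usual way, and $k^t$ is the $t$-th
power of $k$. They are reversible: $P(\omega)k(\omega,\omega')$ is
symmetric, and likewise for $\bar k$. For a function $\Upsilon$ of two
variables, put
\[
  \Sm(\Upsilon)=\sum_{\omega,\omega'}P(\omega)\bar k(\omega,\omega')
  \Upsilon(\omega,\omega'),
  \qquad
  \Sm_t(\Upsilon)=\sum_{\theta,\omega}P(\theta)k^t(\theta,\omega)
  \Upsilon(\theta,\omega).
\]
Since $\psi\geq0$ and $\psi(s)\geq s(\log s-1)$, we have
\begin{equation}\label{eq_mass}
  (\tau-1)\Sm(1)\leq\Sm(\log\varrho-1)\leq\E\iota,
  \qquad k\one\leq D.
\end{equation}
For $f\geq0$ we have $kf\leq Qf$ and, by reversibility,
$\int kf\dd\pi\leq D\int f\dd\pi$.

A row of $k^t$ may have mass $D^t$. The next lemma shows that the part of
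this mass which falls in a given rare set does not grow with $t$.

\begin{lemma}\label{lem_sparse}
If $\pi(U)\leq e^{-\tau}$ and $1\leq t\leq p$, then
$k^t\one_U\leq2(\iota+1)/\tau$ everywhere.
\end{lemma}

\begin{proof}
Let $f_0=\tau\one_U$ and $f_{s+1}=(1-\frac1{2p})kf_s$. We claim that
$\int(e^{f_s}-1)\dd\pi\leq1$ for $s\leq p$. This is clear for $s=0$. If it
holds for some $s<p$, Lemma~\ref{lem_Q}(b) gives
$\pi(f_{s+1}\geq u)\leq\exp(2-u-\frac u{2p})$ for $u\geq2$. Moreover
$\int f_{s+1}\dd\pi\leq D^p\tau e^{-\tau}$. Splitting the integral below at
$u=\tau/2$, we get
\[
  \int(e^{f_{s+1}}-1)\dd\pi=\int_0^\infty e^u\pi(f_{s+1}>u)\dd u
  \leq D^p\tau e^{-\tau/2}+2p\,e^{2-\tau/(4p)}\leq1 .
\]
This proves the claim. By Lemma~\ref{lem_Q}(b) again,
$\frac\tau2k^t\one_U\leq kf_{t-1}\leq\iota+1$.
\end{proof}

\subsection{Extracting the overlaps}

Suppose that the sum of a vector-valued function $x$ is almost the same over
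$Z$ and over $Z'$. The following proposition produces vectors
$\xi(\omega,\omega')$ which play the role of the overlap of $x(\omega)$ and
$x(\omega')$. They capture a noticeable part of $x(\omega)$, and they have a
short description, of length $b(\omega,\omega')$, once $\omega'$ is known.

\begin{proposition}\label{prop_pieces}
Assume that $H(\Xi)\leq MI$, where $1\leq I\leq D^{1/2}$. Let
$x:\Omega\to\R^n$ satisfy
\[
  \E x=0,\qquad\norm x_2=1,\qquad|x|\leq D^{1/8},\qquad
  \int x\otimes x\dd\pi\preceq e^{-2\tau}\Id,
\]
and
\begin{equation}\label{eq_conserved}
  \E\Big|\sum_jx(\omega_j')-\sum_jx(\omega_j)\Big|^2\leq\lambda^{-4}M.
\end{equation}
Then there are random functions $\xi:\Omega^2\to\R^n$ and
$b:\Omega^2\to[0,\infty)$ with the following properties, where $\EE$
denotes the expectation over their choice and $c_0=1/25$.
\begin{enumerate}[(i)]
\item $\EE\,\Sm\big(\ip{\xi(\omega,\omega')}{x(\omega)}\big)\geq c_0/\lambda$.
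\item $\EE\,\Sm(|\xi|^2)\leq1$, and
$\bar g(\omega)=\sum_{\omega'}\bar k(\omega,\omega')\xi(\omega,\omega')$
satisfies $\EE\norm{\bar g}_2^2\leq2$.
\item $\EE\,\Sm(b)\leq C\lambda^{-3}I$. For every $\omega'$, the sum of
$e^{-b}$ over the distinct values of the pair
$(\xi(\cdot,\omega'),b(\cdot,\omega'))$ is at most $1$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: $k$ almost fixes $x$.}
Let $y=x\one_{\Omega_0}$. By Lemma~\ref{lem_Q}(a),
$P(\Omega_0^c)\leq D^{-1/2}$, so $\norm{x-y}_2\leq D^{-1/8}$. For
$\omega\in\Omega_0$, writing $\varrho=\varrho(\omega,\cdot)$,
\[
  Q(y-\E y)(\omega)-kx(\omega)
  =\int\big(\varrho\one_{\{\varrho<e^\tau\}}-1\big)\,y\dd\pi .
\]
As $\psi''(s)=1/s$, we have $(s\one_{\{s<e^\tau\}}-1)^2\leq2e^\tau\psi(s)$
for all $s\geq0$. The squared length of the last integral is therefore at
most $2e^\tau D\cdot e^{-2\tau}$. Outside $\Omega_0$ we have $kx=0$. Using
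both parts of Lemma~\ref{lem_Q}(c), we obtain
\begin{equation}\label{eq_fixed}
  \norm{kx-x}_2\leq2D^{-1/8}+\sqrt{2De^{-\tau}}+\lambda^{-2}
  \leq2\lambda^{-2}.
\end{equation}

\emph{Step 2: choice of a time window.}
Put $\chi(\theta,\omega)=\ip{x(\theta)}{x(\omega)}$ and
$\Lambda_t=\Sm_t(|\chi|)$. Then $|\chi|\leq D^{1/4}$ and $\Lambda_0=1$. By
reversibility,
\begin{equation}\label{eq_double}
  \Lambda_{2t}=\sum_{\omega,\theta,\tilde\theta}
  P(\omega)k^t(\omega,\theta)k^t(\omega,\tilde\theta)\,
  |\chi(\theta,\tilde\theta)|.
\end{equation}
For each $\theta$, Chebyshev's inequality gives
$\pi(|\chi(\theta,\cdot)|\geq\kappa)\leq e^{-\tau}$. Applying
Lemma~\ref{lem_sparse} to this set at the point $\theta$, and averaging, we
get
\begin{equation}\label{eq_count}
  \Sm_t(\one_{\{|\chi|\geq\kappa\}})\leq4I/\tau\leq D^{1/2},
  \qquad1\leq t\leq p.
\end{equation}
In particular $\Lambda_t\leq D^p\kappa+D^{3/4}\leq D$ for $t\leq p$.

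Let $q=\lceil2\lambda\rceil$. We claim that there is $t_*$ with
$2(t_*+q)\leq p$ such that
\begin{equation}\label{eq_window}
  \Lambda:=\Lambda_{t_*}\geq1
  \qquad\text{and}\qquad
  \Lambda_t\leq2\Lambda^2\quad\text{for all }t\leq2(t_*+q).
\end{equation}
Start with $t_0=0$. Suppose that $t_m\leq p$,
$2\Lambda_{t_m}\geq2^{2^m}$ and $t_m+2q\leq2^{m+1}q$. As
$\Lambda_{t_m}\leq D$, we have $2^m\leq2\lambda$, and hence
$2(t_m+q)\leq8\lambda q\leq p$. If~\eqref{eq_window} fails for $t_*=t_m$,
let $t_{m+1}$ be a time at which it fails. This time satisfies the three
conditions with $m+1$ in place of $m$. Since $2^m\leq2\lambda$, the process
stops, which proves the claim.

\emph{Step 3: correlations cannot be split at every step.}
Define
\[
  \sigma(\theta,\omega')
  =\Big(\sum_\omega k(\omega',\omega)\chi(\theta,\omega)^2\Big)^{1/2},
  \qquad
  \delta(\theta,\omega')=|\ip{x(\theta)}{kx(\omega')-x(\omega')}|.
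\]
For suitable signs, the function
$z(\omega')=\sum_\theta\pm k^t(\omega',\theta)x(\theta)$ satisfies
$\Sm_t(\delta)=\E\ip z{kx-x}$, and $\norm z_2^2\leq\Lambda_{2t}$
by~\eqref{eq_double}. Thus~\eqref{eq_fixed} and~\eqref{eq_window} give
\begin{equation}\label{eq_delta}
  \Sm_t(\delta)\leq3\lambda^{-2}\Lambda,\qquad t\leq t_*+q.
\end{equation}

Fix $\theta,\omega'$, and put $a=|\chi(\theta,\omega')|$. We claim that for
every $u>0$,
\begin{equation}\label{eq_split}
  \sum_\omega k(\omega',\omega)\min\{|\chi(\theta,\omega)|,u/2\}
  \geq\min\{a,u\}-\delta-\sigma .
\end{equation}
We may assume that $\sigma<a$. Note that
$\sum_\omega k(\omega',\omega)|\chi(\theta,\omega)|\geq a-\delta$, and that
$\min\{s,a/2\}\geq s-s^2/(2a)$ for $s\geq0$. This proves~\eqref{eq_split}
for $u=a$. The general case follows from
$\min\{s,u/2\}\geq\min\{1,u/a\}\min\{s,a/2\}$.

Let $m_t(u)=\Sm_t(\min\{|\chi|,u\})$. By~\eqref{eq_split},
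\[
  m_{t+1}(u/2)\geq m_t(u)-\Sm_t(\delta)-\Sm_t(\sigma).
\]
We have $m_{t_*}(D^{1/4})=\Lambda$. On the other hand $2^{-q}\leq1/D$,
so~\eqref{eq_count} gives
\[
  m_{t_*+q}(2^{-q}D^{1/4})\leq D^p\kappa+D^{-1/4}\leq\Lambda/4.
\]
The $q$ error terms~\eqref{eq_delta} add up to at most $\Lambda/4$. Hence
there is $t\in[t_*,t_*+q)$, fixed from now on, such that
\begin{equation}\label{eq_sigma}
  \Sm_t(\sigma)\geq\frac{\Lambda}{2q}.
\end{equation}

\emph{Step 4: a local subspace at each point.}
For $s\leq p$, let $\Phi_s=k^s(x\otimes x)$ and
$\Psi_s=(\Phi_s-D^s\kappa\Id)_+$. We have $\Tr\Phi_s\leq D^{p+1}$ and
$\int\Phi_s\dd\pi\preceq D^pe^{-2\tau}\Id$. So every positive semidefinite
function bounded by $\Phi_s/\kappa$ is light. This applies to $\Psi_s$ and
to the projection $\Pi_s$ onto its range. Since
$\Phi_{s+1}\preceq k\Psi_s+D^{s+1}\kappa\Id$, Lemma~\ref{lem_Q}(d) gives
\[
  \E\Tr\Psi_{s+1}\leq\E\Tr(\Pi_{s+1}\,k\Psi_s)
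  \leq\E\Tr\Psi_s+e^{-\tau/4}.
\]
As $\E\Tr\Psi_0\leq1$, we get $\E\Tr\Psi_t\leq2$. Let $\Pi$ be the spectral
projection of $\Phi_t$ for the interval $[2D^t\kappa,\infty)$. Then
\begin{equation}\label{eq_local}
  \E\Tr(\Pi\Phi_t)\leq4,\qquad
  (\Id-\Pi)\Phi_t\preceq2D^t\kappa\Id,\qquad
  \Pi\preceq\Phi_t/\kappa .
\end{equation}

\emph{Step 5: the overlaps.}
If $k(\omega',\omega)>0$, let $\phi(\theta,\omega',\omega)$ be the number
\[
  \frac{\chi(\theta,\omega)}{\sigma(\theta,\omega')+\sqrt\kappa}
\]
rounded towards zero to a multiple of $\sqrt\kappa$. Otherwise let $\phi=0$.
Then $|\phi|\leq D/\sqrt\kappa$, and $\phi\neq0$ implies
$|\chi(\theta,\omega)|\geq\kappa$. For all $\theta$ and $\omega'$,
\begin{equation}\label{eq_phi}
  \sum_\omega k(\omega',\omega)\phi^2\leq1,
  \qquad
  \sum_\omega k(\omega',\omega)\,\phi\,\chi(\theta,\omega)
  \geq\sigma(\theta,\omega')-2D^2\sqrt\kappa .
\end{equation}
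Define
\[
  \bar\xi(\omega,\omega')
  =\sum_\theta k^t(\omega',\theta)\,\phi(\theta,\omega',\omega)\,
  \Pi(\omega')x(\theta).
\]
By the Cauchy-Schwarz inequality in $\omega$, followed
by~\eqref{eq_double}, we have
$\Sm(|\bar\xi|^2)\leq\Lambda_{2t}\leq2\Lambda^2$. The projection has little
effect on the correlation with $x(\omega)$. Indeed, by~\eqref{eq_local}
and~\eqref{eq_phi}, for each $\omega'$,
\[
  \sum_{\theta,\omega}k^t(\omega',\theta)k(\omega',\omega)\,|\phi|\,
  |\ip{(\Id-\Pi(\omega'))x(\theta)}{x(\omega)}|
  \leq\sqrt{D^t}\,\sqrt{2D^{t+2}\kappa}.
\]
Together with~\eqref{eq_sigma} and~\eqref{eq_phi}, this gives
$\Sm(\ip{\bar\xi}{x(\omega)})\geq\Lambda/(3q)$.

We replace the sum over $\theta$ by an empirical one. Let
$N=\lceil D^t\rceil$. For each $\omega'$, draw independent entries
$\theta_1,\dots,\theta_N$, each equal to $\theta$ with probability
$k^t(\omega',\theta)/N$ and left blank with the remaining probability. Blank
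entries contribute zero below. Set
\[
  \xi(\omega,\omega')=\frac1{3\Lambda}\sum_{j=1}^N
  \phi(\theta_j,\omega',\omega)\,\Pi(\omega')x(\theta_j).
\]
Then $\EE\xi=\bar\xi/(3\Lambda)$, which proves (i) because
$9q\leq25\lambda$. Adding the variances and using~\eqref{eq_phi}
and~\eqref{eq_local},
\[
  9\Lambda^2\,\EE\,\Sm(|\xi|^2)
  \leq\Sm(|\bar\xi|^2)+\E\Tr(\Pi\Phi_t)\leq2\Lambda^2+4 .
\]
This proves the first part of (ii).

The vector $\xi(\omega,\omega')$ vanishes unless $k(\omega,\omega')>0$. It
lies in the range of $\Pi(\omega')$ and has length at most $1/\kappa$. Hence
$\Psi=\bar g\otimes\bar g$ satisfies $\Psi\preceq D\kappa^{-2}\,k\Pi$, and it
is light. By Lemma~\ref{lem_Q}(d),
\[
  2\norm{\bar g}_2^2
  =2\,\Sm\big(\ip{\xi}{\Pi(\omega')\bar g(\omega)}\big)
  \leq\Sm(|\xi|^2)+\E\Tr(\Pi\,k\Psi)
  \leq\Sm(|\xi|^2)+\norm{\bar g}_2^2+1,
\]
which completes the proof of (ii).

Finally, let $s(\omega,\omega')$ be the number of $j$ with
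$\phi(\theta_j,\omega',\omega)\neq0$, and put $b=3\lambda^4(s+1)$. Given
$\omega'$ and its entries, $\xi$ is determined by the list of these indices
and coefficients. This is a word of length $s$ in an alphabet of at most
$e^{2\lambda^4}$ letters, so the sum of $e^{-b}$ over all words is at most
$1$. By~\eqref{eq_count} and~\eqref{eq_mass},
\[
  \EE\,\Sm(s+1)\leq\Sm_{t+1}(\one_{\{|\chi|\geq\kappa\}})+\Sm(1)
  \leq6I/\tau .
\]
This proves (iii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm_structure}}

Let $A$ be regular, and let $a$ be a random vector taking finitely many
values in $A$. We approximate $a$ by applying
Proposition~\ref{prop_pieces} repeatedly to the current error. The data
carried from one step to the next will be called an \emph{encoding} of $a$.
It consists of:
\begin{itemize}
\item a finite set of labels $\ell$, each with a cost
$h_\ell\geq\tau+\lambda$ and two vectors $v_\ell,z_\ell\in\R^n$, where
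$|z_\ell|\leq h_\ell^{-1/2}$;
\item a finite probability space $\Omega$ carrying a copy of $a$ and a
random set $\cL$ of at most $D$ labels;
\item a subspace $F$ such that the error
$r=P_{F^\perp}\big(a-\sum_{\ell\in\cL}v_\ell\big)$ satisfies $|r|\leq1$.
\end{itemize}
Here $P_{F^\perp}$ is the orthogonal projection. Let $V$ be the set of
non-zero vectors $z_\ell$, and let $\norm\cdot_V$ be the gauge of
$\aconv V$. We keep track of
\[
  \cE=\E|r|^2,\qquad
  \cH=\E\sum_{\ell\in\cL}h_\ell+\frac DM\sum_\ell e^{-h_\ell},\qquad
  \cN=\E\Big\lVert\sum_{\ell\in\cL}v_\ell\Big\rVert_V,
\]
where the second sum in $\cH$ runs over all labels. For $u>0$, set
\[
  \Theta_u=\frac\cE u+\frac{u\cH}{\lambda^{13}}+\frac\cN{\lambda^8},
  \qquad\text{and let}\qquad
  \beta=\frac{c_0^2}{4\lambda^5}.
\]

The new labels will cost about as much as the old ones, so we cannot afford
to accumulate them. Instead, each new label absorbs the old labels that it
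can describe cheaply. The two costs then cancel to first order.

\begin{lemma}\label{lem_step}
Let $D^{-1/8}\leq u\leq1$, and consider an encoding of $a$ with
$\Theta_u\leq\lambda^2$. Then there is another encoding of $a$, whose data
we mark with a tilde, such that
\[
  \widetilde\Theta_{(1-\beta)u}\leq\Theta_u+C\beta,
  \qquad
  \dim\widetilde F\leq\dim F+2MDe^{2\tau}.
\]
\end{lemma}

\begin{proof}
We construct a random encoding satisfying
\begin{align}
  \EE\widetilde\cE&\leq(1-2\beta)\cE+\beta u/2,\label{eq_E}\\
  \EE\widetilde\cH&\leq(1+C\lambda^{-6})\cH+C\lambda^8/u,\label{eq_H}\\
  \EE\widetilde\cN&\leq\cN
  +C\lambda^{-4}\sqrt{\cE\,(\cH+\lambda^{11}/u)},\label{eq_N}
\end{align}
where $\EE$ is the expectation over all the random choices. This suffices.
Indeed, put $X=\cE/u+u\cH/\lambda^{13}$. By~\eqref{eq_E} and~\eqref{eq_H},
the first two terms of $\widetilde\Theta_{(1-\beta)u}$ have total
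expectation at most $(1-\beta/2)X+C\beta$. By~\eqref{eq_N}, the third term
increases on average by at most $C\lambda^{-11/2}(X+1)\leq\beta(X+1)/2$. It
then remains to fix a favourable realization.

Note that $\cH\leq\lambda^{15}/u\leq D^{1/4}$. In particular
$\sum_\ell e^{-h_\ell}\leq M$. We write $\cH_1=\E\sum_{\ell\in\cL}h_\ell$.

\emph{Step 1: removing heavy directions.}
Let $\widetilde F$ be spanned by $F$, by $\E r$, and by the eigenvectors of
$\E\,r\otimes r$ with eigenvalue larger than $e^{-2\tau}/(MD)$. There are at
most $MDe^{2\tau}$ such eigenvalues. Let $r_0=P_{\widetilde F^\perp}r$ and
$\rho=\norm{r_0}_2$, so that $\rho^2\leq\cE$. If $\rho^2\leq u/4$, we change
nothing else, and~\eqref{eq_E}--\eqref{eq_N} hold. Otherwise $x=r_0/\rho$
satisfies the four conditions that precede~\eqref{eq_conserved}.

\emph{Step 2: the statistic $\Xi$.}
Let $\mu_\ell=\pi(\ell\in\cL)$. We enlarge $\Omega$ by giving each label with
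$\mu_\ell>0$ an independent uniform tag, which takes
$\lceil\mu_\ell e^{\tau+\lambda}\rceil$ values. The set of points carrying a
given label with a given tag then has $\pi$-measure at most $e^{-\tau}/D$.
Let $\Xi_1$ record, for each tagged label, how many points of $Z$ carry it.

A non-negative integer variable with mean $\mu$ has entropy at most
$\mu(1+\log(1+1/\mu))$. So the counts belonging to $\ell$ have total entropy
at most
\[
  \mu_\ell\big(1+\log(2e^{h_\ell}+1/\mu_\ell)\big)
  \leq\mu_\ell(h_\ell+2)+e^{-h_\ell}.
\]
Thus $H(\Xi_1)\leq M(1+2/\tau)\cH_1+M$.

The sum $Y=\sum_j(a(\omega_j)-\E a)$ lies in $2MA$, and
$\E|Y|^4\leq CM^2$. By~\eqref{eq_regular},
\[
  w\big(2MA\cap D\sqrt M\,B_2^n\big)
  \leq2M\sqrt{\log(enD^2/M)}\leq CM\sqrt\tau .
\]
Let $\zeta^2=\lambda^{-4}u/32$. By Sudakov's inequality this set has a
$\zeta\sqrt M$-net, containing $0$, with at most $\exp(CM\lambda^{11}/u)$
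points. Let $\Xi_0$ be a point of the net nearest to $Y$, chosen as a
function of $Y$. Then
\[
  \E|Y-\Xi_0|^2\leq\zeta^2M+CM/D^2\leq2\zeta^2M.
\]

Take $\Xi=(\Xi_0,\Xi_1)$. We have $H(\Xi)\leq MI$, where
\[
  I=(1+2/\tau)\cH_1+C\lambda^{11}/u\leq D^{1/2}.
\]
The samples $Z$ and $Z'$ carry the same labels with the same multiplicities.
The vectors $v_\ell$ therefore cancel in the left-hand side
of~\eqref{eq_conserved}, which is at most
$8\zeta^2M/\rho^2\leq\lambda^{-4}M$. Let $\xi$ and $b$ be given by
Proposition~\ref{prop_pieces}.

\emph{Step 3: the new labels.}
Put $\gamma=\lambda^{-3}$ and $\alpha=c_0/(2\lambda)$. Independently of
$(\xi,b)$, draw a Poisson process on $\Omega\times(0,\max\varrho]$ with
intensity $\gamma\,\pi\otimes\mathrm dy$. Call a point $(\omega',y)$ of the
process a \emph{neighbour} of $\omega$ if
$\varrho(\omega,\omega')\geq\max\{y,e^\tau\}$. The first coordinates of the
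neighbours of $\omega$ form a Poisson process with intensity
$\gamma\bar k(\omega,\cdot)$.

Fix $\omega$. If a label $\ell\in\cL(\omega)$ also belongs to $\cL(\omega')$
for some neighbour $(\omega',y)$, assign it to the neighbour with the
smallest such $y$ and remove it from $\cL(\omega)$. Here $\cL(\omega')$
always refers to the old encoding. For each neighbour, let $S$ be the set of
labels assigned to it, possibly empty, and give $\omega$ the new label
\[
  \ell'=(\omega',y,S,\xi,b),
  \qquad\text{where }\xi=\xi(\omega,\omega'),\ b=b(\omega,\omega').
\]
Its data are
\[
  h_{\ell'}=\log(e^\tau+y)+2\log\log(e^\tau+y)+\lambda+(|S|+1)\log(2D)+b,
\]
\[
  v_{\ell'}=\sum_{\ell\in S}v_\ell+\alpha\rho\,\xi,
  \qquad
  z_{\ell'}=\frac{\xi}{|\xi|\sqrt{h_{\ell'}}},
\]
with $z_{\ell'}=0$ if $\xi=0$. This defines $\widetilde\cL(\omega)$. The new
set of all labels consists of the old ones and of those just created. We
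have
\begin{equation}\label{eq_update}
  \sum_{\ell\in\widetilde\cL}v_\ell=\sum_{\ell\in\cL}v_\ell+\alpha\rho\,g,
\end{equation}
where $g(\omega)$ is the sum of $\xi(\omega,\omega')$ over the neighbours of
$\omega$.

\emph{Step 4: the cost.}
The set $S$ is contained in $\cL(\omega')$, which has at most $D$ elements.
Summing over $S$, and over $(\xi,b)$ by
Proposition~\ref{prop_pieces}(iii), we get
\[
  \EE\sum_{\ell'\text{ new}}e^{-h_{\ell'}}
  \leq\frac{\gamma M}D\int_0^\infty
  \frac{\mathrm dy}{(e^\tau+y)\log^2(e^\tau+y)}\leq\frac MD .
\]
So the second term of $\cH$ increases on average by at most $1$.

For a neighbour we have $e^\tau+y\leq2\varrho$ and $\log\varrho\geq\tau$.
Hence
\[
  h_{\ell'}\leq(1+C\lambda^{-6})(\log\varrho-1)+b+2\lambda|S|.
\]
The sets $S$ attached to $\omega$ are disjoint subsets of $\cL(\omega)$, and
$\E|\cL|\leq\cH_1/\tau$. By~\eqref{eq_mass} and
Proposition~\ref{prop_pieces}(iii),
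\begin{equation}\label{eq_newcost}
\begin{aligned}
  \EE\,\E\sum_{\ell'\in\widetilde\cL\text{ new}}h_{\ell'}
  &\leq\gamma(1+C\lambda^{-3})I+2\lambda^{-6}\cH_1\\
  &\leq(\gamma+C\lambda^{-6})\cH_1+C\lambda^8/u .
\end{aligned}
\end{equation}
On the other hand, let $\ell\in\cL(\omega)$, and let $U$ be the set of points
which carry $\ell$ with the same tag as $\omega$. If $Z$ contains $\omega$,
then $Z'$ contains a point of $U$. Thus $Q\one_U(\omega)\geq1$, and
\[
  \bar k\one_U(\omega)\geq1-e^\tau\pi(U)\geq1-1/D.
\]
So $\ell$ is removed with probability at least
$1-e^{-\gamma(1-1/D)}\geq\gamma-\gamma^2$. The removals save at least
$(\gamma-\lambda^{-6})\cH_1$ on average. With~\eqref{eq_newcost}, this
proves~\eqref{eq_H}.

\emph{Step 5: the gauge and the error.}
We have $\norm g_V\leq\sum|\xi|\sqrt{h_{\ell'}}$ for the new set $V$, the sum
being over the neighbours. The average of $\sum|\xi|^2$ is at most $\gamma$,
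by Proposition~\ref{prop_pieces}(ii). The average of $\sum h_{\ell'}$ is at
most $C\gamma(\cH+\lambda^{11}/u)$, by~\eqref{eq_newcost}.
Now~\eqref{eq_update} and the Cauchy-Schwarz inequality give~\eqref{eq_N}.

The formulas for the mean and variance of a Poisson sum, together with
Proposition~\ref{prop_pieces}(i) and (ii), give
$\EE\,\E\ip gx\geq\gamma c_0/\lambda$ and
$\EE\norm g_2^2\leq\gamma+2\gamma^2\leq2\gamma$. Therefore
\[
  \EE\norm{x-\alpha g}_2^2\leq1-\frac{\gamma c_0^2}{2\lambda^2}=1-2\beta .
\]
The new error is $\tilde r=\rho P_{\widetilde F^\perp}(x-\alpha g)$, so its
mean square is at most $(1-2\beta)\cE$ on average.

To obtain an encoding, we finally replace $\widetilde\cL(\omega)$ by the
empty set whenever $|\tilde r(\omega)|>1$ or $|\widetilde\cL(\omega)|>D$. The
error at such a point becomes at most $|a|\leq1$, and neither
$\widetilde\cH$ nor $\widetilde\cN$ increases. The expected increase of
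$\widetilde\cE$ is at most the probability that $|\widetilde\cL|>D$.
By~\eqref{eq_H}, this is at most $D^{-1/2}\leq\beta u/2$. This
proves~\eqref{eq_E}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_structure}]
Start from the encoding with no labels and $F=\{0\}$, for which
$\Theta_1\leq1$. Apply Lemma~\ref{lem_step} with
$u=1,\,1-\beta,\,(1-\beta)^2,\dots$ until $u$ drops below $D^{-1/8}$. This
takes at most $\lambda/\beta$ steps, so $\Theta_u\leq C\lambda\leq\lambda^2$
throughout. Since $D^{-1/8}=\eps^{5/2}$, the final encoding satisfies
\[
  \cE\leq C\lambda\eps^{5/2},\qquad\cN\leq C\lambda^9,\qquad\cH\leq D.
\]
In particular
\[
  \sum_{v\in V}e^{-1/|v|^2}\leq\sum_\ell e^{-h_\ell}\leq M,
  \qquad
  \dim F\leq MD^2e^{2\tau}.
\]
By Markov's inequality, with probability at least $1/2$,
\begin{equation}\label{eq_half}
  a\in C\lambda^9\aconv V+F+\frac\eps2B_2^n .
\end{equation}

Now let $A_0\subset A$ be an $\eps/2$-net. By~\eqref{eq_regular} and
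Sudakov's inequality, we may take
$\log\#A_0\leq C\eps^{-2}\log n\leq C\eps^{-3}$. Apply the above with $a$
uniform on $A_0$, discard the points satisfying~\eqref{eq_half}, and repeat
with the remaining ones. No point is left after $D$ rounds. Take the union
of the sets $V$ and the sum of the subspaces $F$. They
satisfy~\eqref{eq_few}, because
$MD^3e^{2\tau}\leq nD^3e^{-\tau}\leq\eps n$.
\end{proof}

\section{Volume ratio bound and applications}\label{sec_vr}

In bounded dimension, the statements proved in this section hold after
adjusting the constants. We therefore assume that $n$ is large.

\subsection{A small-ball estimate for Gaussian matrices}

We use Royen's Gaussian correlation inequality~\cite{Royen}: a centered
Gaussian measure of an intersection of symmetric convex sets is at least the
product of their measures. We also use Chevet's inequality~\cite{AGM}: if
$A_1,A_2\subset\eps B_2^n$, then
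\[
  \E\sup_{a_1\in A_1,\,a_2\in A_2}\ip{\Gamma a_1}{a_2}
  \leq C\eps\,\big(w(A_1)+w(A_2)\big).
\]
The last tool is proved in Appendix~\ref{sec_appendix}.

\begin{lemma}\label{lem_smallball}
If $A\subset\R^n$ is regular and $t\geq1$, then
\[
  \Prob\big(h_A(G)\leq9t\big)\geq\exp\big(-Cne^{-t^2}\big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm_matrix}]
Apply Theorem~\ref{thm_structure} to $A_1$ and $A_2$ with
$\eps=(\log n)^{-4}$. We obtain sets $V_i$, subspaces $F_i$ and a dilation
factor $1\leq R\leq C(\log\log n)^9$. Let
\[
  E_i=P_{F_i^\perp}(A_i+R\aconv V_i)\cap\eps B_2^n .
\]
For $s^2\geq2$, a union bound and~\eqref{eq_few} give
$\Prob(\max_{v\in V_i}|\ip Gv|>s)\leq ne^{1-s^2/2}$. Hence
$w(\aconv V_i)\lesssim\sqrt{\log n}$ and $w(E_i)\lesssim R\sqrt{\log n}$.

Consider the following symmetric convex conditions on $\Gamma$.
\begin{enumerate}[(1)]
\item $h_{A_2}(\Gamma v_1)\leq9$ for each $v_1\in V_1$, and
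$h_{A_1}(\Gamma^\top v_2)\leq9$ for each $v_2\in V_2$. By
Lemma~\ref{lem_smallball} with $t=1/|v_i|$ and by~\eqref{eq_few}, the
product of their probabilities is at least $\exp(-C\eps n^2)$.
\item $|\ip{\Gamma v_1}{v_2}|\leq2$ for each $v_1\in V_1$ and $v_2\in V_2$.
Such a condition fails with probability at most
\[
  e^{-2/(|v_1|^2|v_2|^2)}\leq e^{-1/|v_1|^2}e^{-1/|v_2|^2},
\]
so the product of the probabilities is at least $\exp(-2\eps^2n^2)$.
\item $\Gamma P_{F_1}$ and $P_{F_2}\Gamma$ have operator norm at most $1$.
For each of them it suffices that $n\dim F_i$ independent Gaussian entries
be at most $1/n$ in absolute value. This has probability at least
$\exp(-C\eps n^2\log n)$.
\item $|\ip{\Gamma y_1}{y_2}|\leq1$ for all $y_1\in E_1$ and $y_2\in E_2$.
By Chevet's inequality, this has probability at least
$1-C\eps R\sqrt{\log n}\geq1/2$.
\end{enumerate}
By the correlation inequality, they all hold with probability at least
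$\exp(-Cn^2/\log^3n)$.

Assume that they hold, and let $a_i\in A_i$. By
Theorem~\ref{thm_structure}, there is $p_i\in R\aconv V_i$ such that
$y_i=P_{F_i^\perp}(a_i-p_i)$ belongs to $E_i$. Put
$f_i=P_{F_i}(a_i-p_i)$ and $a_i'=p_i+f_i=a_i-y_i$. Then $|p_i|\leq R$,
$|f_i|\leq R+1$, and
\[
  \ip{\Gamma a_1}{a_2}
  =\ip{\Gamma a_1'}{a_2}+\ip{\Gamma a_1}{a_2'}
  -\ip{\Gamma a_1'}{a_2'}+\ip{\Gamma y_1}{y_2}.
\]
The first two terms are at most $CR$ by (1) and (3). The third is at most
$CR^2$ in absolute value by (2) and (3). The last is at most $1$ by (4).
\end{proof}

\subsection{Proof of Theorem~\ref{thm_main}}

Translate the bodies so that $0\in L$ and $K$ has its barycenter at the
origin. Then $L\subset L-L$. The Rogers-Shephard inequality gives
$|L-L|\leq4^n|L|$, and the Milman-Pajor inequality~\cite{MP} gives
$|K\cap(-K)|\geq2^{-n}|K|$. So, at the price of a factor $8$, we may assume
that $K$ and $L$ are symmetric.

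The volume ratio is unchanged by separate linear changes of $K$ and $L$. By
Theorem~\ref{thm_PP}, we may assume that $L$ and $K^\circ$ are regular, with
$|L|^{1/n}\geq c/n$ and $|K^\circ|^{1/n}\geq c/n$. Santal\'o's inequality
gives $|K|^{1/n}\leq C$, and so
\begin{equation}\label{eq_volumes}
  \left(\frac{|K|}{|L|}\right)^{1/n}\leq Cn.
\end{equation}
By Theorem~\ref{thm_matrix}, with $R_0=C(\log\log n)^{18}$,
\begin{equation}\label{eq_event}
  \Prob(\Gamma L\subset R_0K)\geq\exp(-Cn^2/\log^3n).
\end{equation}

It remains to find a matrix of large determinant. Let $s_1\geq\dots\geq s_n$
be the singular values of $\Gamma$. Szarek~\cite[Theorem~1.2]{Szarek} proved
that
\[
  \Prob\big(s_{n-d}\leq cd/\sqrt n\big)\leq Ce^{-cd^2},
  \qquad1\leq d\leq n/2 .
\]
Let $d_0=\lceil n/\log n\rceil$. The sum of these probabilities over
$d\geq d_0$ is smaller than the right-hand side of~\eqref{eq_event}. Using
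monotonicity for $d>n/2$, we find a matrix $\Gamma$ with
$\Gamma L\subset R_0K$ and $s_{n-d}\geq cd/\sqrt n$ for all $d_0\leq d<n$.

Let $O$ be an orthogonal factor in the polar decomposition of $\Gamma$, and
put $T=\Gamma+O$. Since $L\subset B_2^n\subset K$, we have
$TL\subset(R_0+1)K$. The singular values of $T$ are $s_j+1$, so
\[
  |\det T|\geq\prod_{d=d_0}^{n-1}\frac{cd}{\sqrt n}
  \geq(c\sqrt n)^n\,n^{-d_0/2}\geq(c\sqrt n)^n .
\]
With~\eqref{eq_volumes}, we conclude that
\[
  \vr(K,L)\leq\frac{R_0+1}{|\det T|^{1/n}}
  \left(\frac{|K|}{|L|}\right)^{1/n}
  \leq C\sqrt n\,(\log\log n)^{18}.
\]

\subsection{Application to balls of operators}

We finish with the proof of Corollary~\ref{cor_operators}. If $K$ and $L$
are replaced by $T_1K$ and $T_2L$, both sides of the inequality are
multiplied by $|\det T_1/\det T_2|^{1/n}$. We may therefore use the
positions chosen above. The standard Gaussian density on $\R^{n\times n}$ is
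at most $1$, so~\eqref{eq_event} gives
\[
  |R_0\mathcal B|\geq\exp(-Cn^2/\log^3n).
\]
Thus $|\mathcal B|^{1/n^2}\geq c/R_0$, and~\eqref{eq_volumes} completes the
proof.

\appendix
\section{Small-ball probabilities for regular bodies}\label{sec_appendix}

We prove Lemma~\ref{lem_smallball}. The argument is a routine iteration of
the dual Sudakov inequality~\cite{AGM}: if $K$ is a symmetric convex body
with gauge $\norm\cdot_K$, then $rB_2^n$ can be covered by at most
$\exp(Cr^2(\E\norm G_K)^2)$ translates of $K$.

Suppose first that $t^2\geq\log n$. Then $w(A)\leq2t$, and $h_A$ is
$1$-Lipschitz. Gaussian concentration gives
$\Prob(h_A(G)>4t)\leq e^{-2t^2}$, which is enough.

Suppose now that $t^2<\log n$. For $j\geq0$, put
\[
  r_j=4^{-j}e^{-t^2}\sqrt n,\qquad
  K_j=A^\circ+r_jB_2^n,\qquad
  w_j=\sqrt{1+2t^2+j\log16}.
\]
The body $K_j$ contains the polar of $A\cap r_j^{-1}B_2^n$,
so~\eqref{eq_regular} gives $\E\norm G_{K_j}\leq w_j$. Let
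$u_j=2^{1-j}w_0$. By Markov's inequality, $\Prob(G\in u_0K_0)\geq1/2$. By the
dual Sudakov inequality, the ball $u_jr_jB_2^n$ is covered by at most
$\exp(Cr_j^2w_{j+1}^2)$ translates of
\[
  u_{j+1}K_{j+1}=u_{j+1}A^\circ+u_{j+1}r_{j+1}B_2^n .
\]
We have $\sum_ju_j=4w_0$, and $u_jr_jB_2^n\subset w_0A^\circ$ for large $j$.
Iterating, we cover $u_0K_0$ by $N$ translates of $5w_0A^\circ$, where
\[
  \log N\leq C\sum_{j\geq0}r_j^2w_{j+1}^2
  \leq Cnt^2e^{-2t^2}\leq Cne^{-t^2}.
\]
Among the translates of a symmetric convex set, the centered one has the
largest Gaussian measure. Since $5w_0\leq9t$, we get
$\Prob(h_A(G)\leq9t)\geq1/(2N)$. The factor $2$ is absorbed because
$ne^{-t^2}\geq1$.

\end{document}
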